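# The Randomized Evaluation Complexity of Jacobian-Free Methods for Nonlinear Equations with a Regular Newton Path

Claude

*Autonomous unpublished manuscript*

**Abstract** Broyden-like methods aim at global and superlinear convergence without spending $n$ function values on each Jacobian. We determine how much any Jacobian-free method can save in the worst case when it may use randomization. Let $F:R^n\to R^n$ satisfy $\|F(0)\|\le h$. Suppose that $\|F'(x)^{-1}\|\le1$ on the Newton path from $0$, and that $F'$ is $1$-Lipschitz in the spectral norm on the unit balls centered on this path. We prove that the number of function values and Jacobian-vector products that a randomized method needs to reach $\|F(x)\|\le\epsilon$ has the exact order
$$n+\frac{n}{\ln n}\Big(h+\ln\ln\frac1\epsilon\Big),$$
provided that $n$ is large, $h\ge1$, $\epsilon\le1/100$ and $h+\ln\ln(1/\epsilon)\le e^{cn}$ for an absolute constant $c>0$. A deterministic method attains this order, so randomization gains at most a constant factor. The main tool is a random path of well-conditioned matrices that starts at the identity, has length $O(\ln n)$, and ends at a linear system whose solution requires $\Omega(n)$ products with matrices on the path. We also obtain lower bounds for variational inequality and nonlinear complementarity problems.

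**Key words:** Nonlinear equations, Broyden-like method, randomized method, evaluation complexity, random rotation, nonlinear complementarity problem

## 1. Introduction

Variational inequality and nonlinear complementarity problems are often solved by reducing them to one or several smooth equations
$$F(x)=0,\qquad F:R^n\to R^n. \tag{1.1}$$
When the Jacobian $F'$ is unavailable, Newton's method can be run with finite differences, at the price of $n$ function values per step. Quasi-Newton methods try to avoid this price by carrying information from one step to the next. Following Griewank [5], Li and Fukushima [11] showed that Broyden-like updates with a derivative-free line search converge globally and superlinearly under suitable regularity conditions. Their theorems do not bound the number of function values. This leaves open whether the Jacobian can essentially be learned once and then maintained cheaply, by Broyden's update, by a randomized update such as that of [18], or in any other way.

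The natural unit of comparison is the number of Newton steps. Suppose that $\|F'^{-1}\|\le\beta$ and that $F'$ has Lipschitz constant $L$. Replacing $F$ by $\beta^2LF(x_0+x/(\beta L))$, we may take $x_0=0$ and $\beta=L=1$. The initial residual becomes $h=\beta^2L\|F(x_0)\|$, and a globalized Newton method reaches the scaled residual $\epsilon$ in $O(h+\ln\ln(1/\epsilon))$ steps; see Nesterov [14]. Path following needs these bounds only near the Newton path $F(x(\tau))=(1-\tau)F(0)$.

We show that, on the class defined by these bounds near the Newton path, the randomized Jacobian-free complexity has the order
$$n+\frac n{\ln n}\Big(h+\ln\ln\frac1\epsilon\Big). \tag{1.2}$$
This holds for large $n$, $h\ge1$, $\epsilon\le1/100$ and $h+\ln\ln(1/\epsilon)\le e^{cn}$ (Theorem 6.2). Thus every method must, in the worst case, pay a fixed fraction of the price of a Jacobian once in every $O(\ln n)$ Newton steps. The lower bound allows exact arithmetic, unlimited memory, arbitrary query points and exact Jacobian-vector products. The hard problems are drawn from distributions that do not depend on the method. They are smooth diffeomorphisms that satisfy the hypotheses of the global convergence theorem in [11].

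The closest earlier result is due to Dereziński, Epperly and Meyer [3]. They proved that a randomized method without access to the transpose needs $\Omega(n)$ products to solve one orthogonal linear system; see also [7]. This accounts for the first term of (1.2). It does not apply when the matrix is joined to a known one by a short path of accessible matrices, which is the situation that quasi-Newton methods exploit. Yudin and Gasnikov [19] proved that Gauss–Newton-type methods need $\Omega(h)$ Jacobians, using a single equation in many unknowns. Vladu [17] obtained upper bounds for quasi-Newton path following with symmetric Hessians. The local efficiency of deterministic methods is a classical subject [2, 10]. We know of no earlier lower bound for randomized methods that grows like $nh/\ln n$.

The main difficulty is that the number of queries is at least proportional to the dimension. A resisting oracle [13] chooses hidden directions orthogonal to the queries, and this works only against deterministic methods. The usual transfer to randomized methods by a random rotation requires a dimension much larger than the number of queries.

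We use instead a product of $O(\ln n)$ independent random rotations that are biased towards the identity. The bias is strong enough that linear interpolation between successive partial products is well conditioned. It is also weak enough that each factor still mixes the unexplored directions after any $n/2$ adaptive queries. This yields an asymptotically sharp lower bound for slowly varying linear systems (Theorem 4.1). The argument belongs to the hidden random matrix method of [1, 3]. We then place many such systems along a hidden path, in the spirit of Hirsch, Papadimitriou and Vavasis [9].

Section 2 fixes the problem class and the model of computation. Section 3 gives the upper bound, which combines classical devices and is included to show sharpness. Section 4 treats products of random rotations. Sections 5 and 6 prove the lower bounds for the global and the superlinear phase. Section 7 applies them to variational inequality and complementarity problems, and Section 8 discusses their scope.

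## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. Let $\mathcal F(n,h)$ be the class of maps satisfying the following assumption.

**Assumption A** (i) $F:R^n\to R^n$ is continuously differentiable and $\|F(0)\|\le h$.

(ii) There is a continuous path $x:[0,1]\to R^n$ with $x(0)=0$ such that $F(x(\tau))=(1-\tau)F(0)$ and $\|F'(x(\tau))^{-1}\|\le1$ for all $\tau$.

(iii) For each $\tau$, we have $\|F'(u)-F'(v)\|\le\|u-v\|$ whenever $u$ and $v$ are within distance $1$ of $x(\tau)$.

A *query* is a pair $(x,\xi)\in R^n\times R^n$, and its answer is $(F(x),F'(x)\xi)$. A *method* chooses each query, and finally an output, as a measurable function of the previous answers and a random seed. It may depend on $n$, $h$ and $\epsilon$.

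Let $N(n,h,\epsilon)$ be the least $N$ for which some method with at most $N$ queries has the following property: for every $F\in\mathcal F(n,h)$, its output satisfies $\|F(x)\|\le\epsilon$ with probability at least $1/2$. In the lower bounds we treat the output as one more query point.

**Lemma 2.1** *Let $F\in\mathcal F(n,h)$. Then $\|x(\tau)-x(\tau')\|\le h|\tau-\tau'|$. If $z=x(\tau)$, $\|x-z\|\le1/2$ and $\|s\|\le1/2$, then*
$$\|F(x+s)-F(x)-F'(x)s\|\le\tfrac12\|s\|^2,\qquad \|F'(x)s\|\ge(1-\|x-z\|)\|s\|, \tag{2.1}$$
$$\|x-z\|\le2\|F(x)-F(z)\|. \tag{2.2}$$

**Proof** The inverse function theorem gives $x'(\tau)=-F'(x(\tau))^{-1}F(0)$, which proves the first claim. Conditions (ii) and (iii) give (2.1). They also give $\|F(x)-F(z)\|\ge\|x-z\|-\frac12\|x-z\|^2$, and hence (2.2). □

Let $B(x,\eta)$ be the forward difference Jacobian at $x$ with increments $\eta/\sqrt n$, where $0<\eta\le1/2$. For $x$ as in Lemma 2.1, applying (2.1) to each column yields
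$$\|B(x,\eta)-F'(x)\|\le\eta/2. \tag{2.3}$$

We also fix a nondecreasing $C^\infty$ function $\phi:R\to[0,1]$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$.

## 3. Algorithm

The global phase below uses Ulm's update $P_+=2P-PF'P$ of an approximate inverse [16]. We apply it recursively to vectors and restart it periodically. The local phase is the method of Shamanskii [15].

**Algorithm 1**

**Step 0.** Put $\delta=1/64$, $N_0=\lceil h/\delta\rceil$, $m=\lceil\log_2n\rceil$ and $w_i=(1-i/N_0)F(0)$ for $0\le i\le N_0$. Let $x_0=0$ and $i:=0$.

**Step 1.** If $m$ divides $i$, compute $B(x_i,\delta)$ and define $P_i(r)=B(x_i,\delta)^{-1}r$. Otherwise define the subroutine
$$P_i(r)=s+P_{i-1}(r-D_i(s)),\qquad s=P_{i-1}(r),$$
where $D_i(s)=\delta^{-1}\|s\|\,[F(x_i+\delta s/\|s\|)-F(x_i)]$ and $D_i(0)=0$.

**Step 2.** Put $x_{i+1}=x_i+P_i(w_{i+1}-F(x_i))$ and $i:=i+1$. If $i<N_0$, return to Step 1. Otherwise let $x:=x_{N_0}$.

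**Step 3.** Stop if $\|F(x)\|\le\epsilon$. Otherwise compute $B=B(x,\|F(x)\|)$, perform $4n$ iterations $x:=x-B^{-1}F(x)$, and repeat Step 3.

**Theorem 3.1** *Let $n\ge2$, $h\ge1$, $0<\epsilon\le1/100$ and $F\in\mathcal F(n,h)$. Then Algorithm 1 is well defined, and the number of function values it uses is at most $C$ times (1.2).*

**Proof** Put $z_i=x(i/N_0)$ and $J_i=F'(x_i)$. We show by induction that
$$\|F(x_i)-w_i\|\le\delta,\qquad\|x_i-z_i\|\le2\delta, \tag{3.1}$$
$$\|J_iP_i(r)-r\|\le\tfrac14\|r\|\quad\text{for all }r. \tag{3.2}$$
Clearly (3.1) holds for $i=0$. If $m$ divides $i$, then (3.1), (2.1) and (2.3) give $\|B(x_i,\delta)^{-1}\|\le2$, and (3.2) follows.

Suppose that (3.1) and (3.2) hold for $i$. Then $\|P_i(r)\|\le2\|r\|$. Since $\|w_{i+1}-F(x_i)\|\le2\delta$, we obtain $\|x_{i+1}-x_i\|\le4\delta$ and
$$\|F(x_{i+1})-w_{i+1}\|\le\delta/2+8\delta^2\le\delta .$$
Moreover $\|x_{i+1}-z_{i+1}\|\le7\delta$, and (2.2) improves this to $2\delta$. Thus (3.1) holds for $i+1$.

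Next, for every $r$ we have
$$\|J_{i+1}P_i(r)-r\|\le(\tfrac14+8\delta)\|r\|=\tfrac38\|r\|.$$
For $s=P_i(r)$, (2.1) gives $\|D_{i+1}(s)-J_{i+1}s\|\le\delta\|r\|$. Hence, when $P_{i+1}$ is defined recursively,
$$\|J_{i+1}P_{i+1}(r)-r\|\le\big(\delta+\tfrac38(\tfrac38+\delta)\big)\|r\|\le\tfrac14\|r\|.$$
This completes the induction.

A call of $P_i$ made $k$ steps after a restart uses $2^k-1$ function values. A cycle of $m$ steps therefore uses at most $n+2^m\le3n$ values. So Steps 0–2 use at most $1+3n\lceil N_0/m\rceil$ values.

Now consider Step 3. Put $x^*=x(1)$ and $\eta=\|F(x)\|\le\delta$, so that $\|x-x^*\|\le2\eta$ and $\|B^{-1}\|\le2$. On the ball of radius $2\eta$ about $x^*$, we have $\|F'(u)-B\|\le9\eta/2$. Each iteration thus stays in this ball and multiplies the residual by at most $9\eta\le\eta^{1/4}$. One execution of Step 3 costs $5n$ values and reduces the residual to at most $\eta^{n+1}$. Therefore $\lceil\ln\ln(1/\epsilon)/\ln(n+1)\rceil$ executions suffice. □

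## 4. Products of Random Rotations

Let $d$ be even. Let $\mu_d$ be the probability measure on $SO(d)$ whose density with respect to Haar measure is proportional to
$$\exp(4d\operatorname{tr}V).$$
This is a matrix Langevin distribution [4]. For its unitary analogue, Gross and Witten [6] found that a strong enough bias opens a gap in the spectrum. We need the following elementary version of that fact.

**Lemma 4.1** *Let $V$ have law $\mu_d$, with $d$ sufficiently large. Then $V+V^T$ is positive semidefinite with probability at least $1-e^{-d}$.*

**Proof** Write $d=2m$. Let $t_1,\dots,t_m$ be the cosines of the rotation angles of $V$, in random order. Under Haar measure, the angles $\alpha_a\in[0,\pi]$ have density proportional to $\prod_{a<b}(\cos\alpha_a-\cos\alpha_b)^2$, by Weyl's formula [12, Chapter 3]. Hence, under $\mu_d$ and given $t_2,\dots,t_m$, the density of $t_1$ is proportional to
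$$P(t)^2e^{8dt}(1-t^2)^{-1/2},$$
where $P$ is a polynomial of degree $m-1$.

Let $L_k$ be the Legendre polynomials. The functions $\sqrt{2(2k+1)}\,L_k(4t-3)$ are orthonormal on $[1/2,1]$, and $|L_k(u)|\le14^k$ for $|u|\le7$. Expanding $P$ and applying the Cauchy–Schwarz inequality, we get
$$\max_{[-1,0]}P^2\le2m^2\,14^d\int_{1/2}^1P(t)^2dt .$$
It follows that $\Pr(t_1\le0)\le\pi m^214^de^{-4d}$. Since $\ln14<3$, a union bound over the $m$ angles proves the lemma. □

The next lemma shows that a rotation with a bias of this size cannot preserve second moments. Its conclusion is the defining property of a quantum expander [8].

**Lemma 4.2** *Let $k\ge2$. Let $R\in SO(k)$ have density proportional to $\exp(\operatorname{tr}(DR))$, where $\|D\|\le\kappa k$. Then every symmetric $S$ with $\operatorname{tr}S=0$ satisfies*
$$\|\mathbb E\,RSR^T\|_F\le\Big(1+\frac1{4\kappa^2}\Big)^{-1/2}\|S\|_F .$$

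**Proof** Let $S$ and $S'$ be symmetric and traceless, with Frobenius norm $1$. Put $X=RSR^T$ and $f(R)=\langle X,S'\rangle$. Since $\mathbb EX$ is symmetric and traceless, it suffices to bound $\mathbb Ef$.

Let $A$ range over the matrices $e_ae_b^T-e_be_a^T$ with $a<b$. Let $\partial_A$ denote differentiation along $e^{tA}R$ at $t=0$. Direct calculation gives
$$\sum_AA^2=-(k-1)I,\qquad\sum_AAXA=X^T-(\operatorname{tr}X)I=X .$$
Hence $\sum_A[A,[A,X]]=-2kX$, which means that $\sum_A\partial_A^2f=-2kf$. Moreover,
$$\partial_Af=\operatorname{tr}(A[X,S']),\qquad\partial_A\operatorname{tr}(DR)=\operatorname{tr}(ARD).$$
We integrate by parts with respect to Haar measure. Since $[X,S']$ is skew-symmetric, we obtain
$$2k\,\mathbb Ef=\mathbb E\sum_A\operatorname{tr}(A[X,S'])\operatorname{tr}(ARD)=2\,\mathbb E\langle[X,S'],RD\rangle .$$

Now $[X,S']=[X-fS',S']$ and $\|X-fS'\|_F=\sqrt{1-f^2}$. Therefore
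$$|\langle[X,S'],RD\rangle|\le2\|D\|\sqrt{1-f^2}.$$
By Jensen's inequality, $\mathbb Ef\le2\kappa\sqrt{1-(\mathbb Ef)^2}$. This gives the stated bound. □

Let $V_1,\dots,V_T$ be independent with law $\mu_d$, and put $W_0=I$ and $W_l=V_l\cdots V_1$. We call this family a *chain*. A *chain query* $z\in R^d$ returns all the vectors $W_1z,\dots,W_Tz$.

**Theorem 4.1** *Let $b$ be a fixed unit vector and let $q<d$. Let $Z$ be the span of $q$ chain queries chosen by any adaptive randomized rule. Then*
$$\mathbb E\min_{z\in Z}\|W_Tz-b\|^2\ \ge\ 1-\frac qd-q\theta^T,\qquad\theta=\Big(1+\frac{(d-q)^2}{64d^2}\Big)^{-1/2}. \tag{4.1}$$

**Proof** We may fix the random seed. By linearity, and enlarging $Z$ if necessary, we may assume that the queries $z_1,\dots,z_q$ are orthonormal.

Condition on the first $i<q$ queries and their answers, and put $k=d-i$. For $0\le l\le T$, choose from these data a $d\times k$ matrix $E_l$ with
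$$(W_lz_1,\dots,W_lz_i,E_l)\in SO(d).$$
The answers determine $V_l$ on the vectors $W_{l-1}z_1,\dots,W_{l-1}z_i$. The remaining part of $V_l$ is
$$R_l=E_l^TV_lE_{l-1}\in SO(k).$$

We first find the conditional law of the $R_l$. If the $V_l$ were independent and Haar distributed, then so would be the $R_l$. This follows by induction on $i$, as in [3, Theorem 3.1]. Indeed, a new query $E_0u_0$ reveals $u_l=R_lu_{l-1}$ successively for $l=1,\dots,T$. Given $u_{l-1}$ and $u_l$, the restriction of a Haar rotation to $u_{l-1}^\perp$ is again Haar distributed in oriented bases. The later vectors depend on $R_l$ only through $u_l$.

Under the actual law, the density of the chain is proportional to $\prod_l\exp(4d\operatorname{tr}V_l)$. The trace of $V_l$ equals a known number plus $\operatorname{tr}(E_{l-1}^TE_lR_l)$. By Bayes' rule, the $R_l$ are therefore conditionally independent, with densities proportional to
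$$\exp(\operatorname{tr}(D_lR_l)),\qquad D_l=4d\,E_{l-1}^TE_l .$$
Whatever the answers were, we have $\|D_l\|\le4d$. Thus Lemma 4.2 applies with $\kappa=4d/(d-q)$, and its contraction factor is $\theta$.

Write the next query as $z_{i+1}=E_0u$ with $\|u\|=1$. Then $W_Tz_{i+1}=E_Tw$, where $w=R_T\cdots R_1u$. Applying Lemma 4.2 $T$ times, starting from $uu^T-I/k$, gives
$$\|\mathbb E\,ww^T-I/k\|_F\le\theta^T,$$
where the expectation is conditional.

Let $\rho_i=\|E_T^Tb\|^2$. This is the squared distance from $b$ to the span of $W_Tz_1,\dots,W_Tz_i$. Since $\rho_{i+1}=\rho_i-(b^TE_Tw)^2$, we obtain
$$\mathbb E\rho_{i+1}\ge\Big(1-\frac1{d-i}\Big)\mathbb E\rho_i-\theta^T .$$
Finally $\rho_0=1$ and $\prod_{i<q}(1-1/(d-i))=1-q/d$, so (4.1) follows. □

**Remark** Choosing $Z$ uniformly at random gives the value $1-q/d$. For $q\le d/2$ we have $\theta\le e^{-1/514}$. Hence, after $O(\ln d)$ factors, adaptivity and access to all intermediate matrices improve on a blind choice by at most $1/d$.

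From now on we take $T=\lceil514\ln d\rceil$. Apply (4.1) to at most $d/50$ chain queries. The squared norm of the projection of $b$ onto $W_TZ$ then has expectation at most $1/25$. Markov's inequality gives
$$\Pr\big(\operatorname{dist}(b,W_TZ)\le\tfrac12\big)\le\frac43\cdot\frac1{25}<\frac1{16}. \tag{4.2}$$

## 5. Lower Bound for Global Convergence

Let $d$ be the even integer with $d+1\le n\le d+2$. We construct a map $G$ of $(t,y)\in R\times R^d$. If $n=d+2$, we let $G$ act as the identity on one further coordinate, which plays no role below.

Fix a unit vector $b\in R^d$ and an integer $M\ge1$. Take $M$ independent chains $(W^j_l)_{l\le T}$, $j=1,\dots,M$, and put $v_j=(W^j_T)^Tb$. Let $a_1=0$. Let $a_2,\dots,a_{M+1}$ be uniform in the ball of radius $8$ about $0$, independent of each other and of the chains.

We call the data *good* if $V+V^T$ is positive semidefinite for all $MT$ factors $V$. By Lemma 4.1, this fails with probability at most $MTe^{-d}$.

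We first interpolate each chain by
$$U_j(\sigma)=I+\sum_{l=1}^T\phi(\sigma-l+1)(W^j_l-W^j_{l-1}).$$
Each value of $U_j$ has the form $((1-\lambda)I+\lambda V)W$, where $0\le\lambda\le1$, $V$ is a factor and $W$ is orthogonal. Almost surely no factor has the eigenvalue $-1$, and then $U_j$ is nonsingular everywhere. For good data,
$$\|z\|/\sqrt2\le\|U_j(\sigma)z\|\le\|z\|,\qquad\|U_j'\|+\|U_j''\|\le C. \tag{5.1}$$

Next we localize these matrices. For $0\le\sigma\le T$, put
$$\Gamma^j_\sigma(z)=\Big[1+\phi(r-2)\Big(\frac r{\|w\|}-1\Big)\Big]w,\qquad r=\|z\|,\quad w=U_j(\sigma\phi(4-r))z,$$
and $\Gamma^j_\sigma(0)=0$. Thus $\Gamma^j_\sigma(z)=U_j(\sigma)z$ for $r\le2$, and $\Gamma_\sigma^j(z)=z$ if $r\ge4$ or $\sigma=0$. For good data, $\|\Gamma^j_\sigma(z)\|\ge r/\sqrt2$.

Put $\Lambda=2T+2$ and $\ell=M\Lambda+1$. We call $[(j-1)\Lambda,j\Lambda)$ *block* $j$, for $1\le j\le M$. On this block, with $s=t-(j-1)\Lambda$, define
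$$\begin{aligned}
\sigma(t)&=T\phi(s/T)-T\phi((s-T-1)/T),\\
\gamma(t)&=a_j+\phi(s-T)v_j+\phi(s-2T-1)(a_{j+1}-a_j-v_j),\\
\Theta_t(y)&=a_j+\Gamma^j_{\sigma(t)}(y-a_j).
\end{aligned}$$
For $t<0$, put $\gamma(t)=0$. On $[M\Lambda,\infty)$, which we call block $M+1$, put $\gamma(t)=a_{M+1}$. In both ranges let $\Theta_t$ be the identity. Finally put $p(t)=\Theta_t(\gamma(t))$.

All these functions are $C^\infty$. Each block $j\le M$ has four phases:

| range of $s$ | $\sigma(t)$ | $\gamma(t)$ | $p(t)$ |
|---|---|---|---|
| $[0,T]$ | rises to $T$ | $a_j$ | $a_j$ |
| $[T,T+1]$ | $T$ | moves to $a_j+v_j$ | $a_j+\phi(s-T)b$ |
| $[T+1,2T+1]$ | falls to $0$ | $a_j+v_j$ | $a_j+U_j(\sigma(t))v_j$ |
| $[2T+1,2T+2)$ | $0$ | moves to $a_{j+1}$ | $\gamma(t)$ |

In the first two phases, $p$ does not depend on chain $j$. We now define
$$G(t,y)=(\hat t,\ \nu+p(\hat t)),\qquad\nu=\Theta_t(y)-p(t),\qquad\hat t=t-\ell\,\phi(2-40\|\nu\|). \tag{5.2}$$
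Observe that $\hat t\le t$, and that
$$G(t,y)=(t,\Theta_t(y))\quad\text{whenever }\|\nu\|\ge1/20. \tag{5.3}$$

**Lemma 5.1** *There is an absolute constant $K$ such that, for good data, $F(x)=K^3G(x/K^2)$ has the following properties.*

*(i) $F\in\mathcal F(n,K^3\ell)$, $F(0)=(-K^3\ell,0)$ and $F'(0)=KI$.*

*(ii) $F$ is a $C^\infty$ diffeomorphism of $R^n$. Everywhere on $R^n$,*
$$\|F(x)-Kx\|\le C\ell,\qquad\|F'(x)^{-1}\|\le C\ell^2,\qquad\|F''(x)\|\le C\ell^4 .$$

*(iii) If $x=K^2(t,y)$ and $\|F(x)\|\le1$, then $t\ge M\Lambda$ and $\|y-a_{M+1}\|<1/40$.*

**Proof** (i) Put $Q(t)=U_j(\sigma(t))$ on block $j\le M$, and $Q(t)=I$ elsewhere. The first two derivatives of $Q$, $\gamma$ and $p$ are bounded by $C$.

Suppose that $t<\ell+1$ and $\|y-\gamma(t)\|<1/40$. Then $\nu=Q(t)(y-\gamma(t))$, so $\|\nu\|<1/40$ and $\hat t=t-\ell<1$. Since $p=0$ on $(-\infty,1]$, we get
$$G(t,y)=\big(t-\ell,\ Q(t)(y-\gamma(t))\big). \tag{5.4}$$
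Hence $(t,\gamma(t))$, $0\le t\le\ell$, is a Newton path of $G$, and $G'(0)=I$.

By (5.1) and (5.4), the norms of $G'$, $G'^{-1}$ and $G''$ are at most $C$ on balls of an absolute radius $c$ centered on this path. Choose $K\ge\max\{C,4\}$ with $K^2c\ge1$. Then (i) follows.

(ii) Write $z=r\omega$ with $\|\omega\|=1$. The direction of $\Gamma^j_\sigma(z)$ is $U\omega/\|U\omega\|$, where $U=U_j(\sigma\phi(4-r))$. For fixed $r$, this is a diffeomorphism of the sphere, and its derivative and inverse derivative have norm at most $\sqrt2$.

For $r\le3$, the direction does not depend on $r$, and the length is
$$r\big(\|U\omega\|+\phi(r-2)(1-\|U\omega\|)\big).$$
This length has $r$-derivative at least $1/\sqrt2$ and equals $3$ at $r=3$. For $r\ge3$, the length is $r$. Thus $\Gamma_\sigma^j$ is a bijection.

For $2\le r\le4$, its Jacobian in polar coordinates is block triangular. The diagonal blocks and their inverses are bounded, and the off-diagonal block is $O(T)$. For $r\le2$ and for $r\ge4$ the map is linear. Therefore $(t,y)\mapsto(t,\Theta_t(y))$ is a diffeomorphism whose derivative and inverse derivative are $O(T)$. Its second derivative is $O(T^2)$ by the defining formula.

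The map $G$ consists of this map followed by the three shears
$$(t,w)\mapsto(t,w-p(t)),\quad(t,\nu)\mapsto(t-\ell\phi(2-40\|\nu\|),\nu),\quad(\hat t,\nu)\mapsto(\hat t,\nu+p(\hat t)).$$
The first two derivatives of these shears and of their inverses are $O(1)$, $O(\ell)$ and $O(1)$, respectively. Each of the four maps moves points by $O(\ell)$. Since $T\le\ell$, the chain rule gives (ii).

(iii) We have $\|G(t,y)\|\le K^{-3}<1/40$. Hence $|\hat t|<1/40$, so $p(\hat t)=0$ and $\|\nu\|<1/40$. Therefore $t=\hat t+\ell\ge M\Lambda$ and $\nu=y-a_{M+1}$. □

**Lemma 5.2** *Let $d$ be sufficiently large and put $q=\lfloor d/100\rfloor$. For any method, the probability that the data are good and one of the first $\lfloor Mq/2\rfloor$ query points satisfies $\|F(x)\|\le1$ is at most $1/8+2Mq\,2^{-d}$.*

**Proof** We may regard the queries as queries to $G$, and let the method continue indefinitely. We compare its run with a simulated run consisting of stages $1,\dots,M$.

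At the start of stage $j$, the simulator has inspected only $a_1,\dots,a_j$ and chains $1,\dots,j-1$. On a query with point $(t,y)$ and direction $(\xi_t,\xi_y)$, it makes the two chain queries $y-a_j$ and $\xi_y$ to chain $j$. Let $Z$ be the span of all chain queries made so far in this stage.

The query is *terminal* if $\operatorname{dist}(b,W_T^jZ)\le1/2$, or if it is the $q$-th query of the stage. In that case the simulator inspects all of chain $j$ and $a_{j+1}$, and the stage ends after the answer. The answer consists of the value and directional derivative of the following map:

(a) the true map $G$, if $t\le(j-1)\Lambda+T+1$, or if the query is terminal and $t<j\Lambda$;

(b) the map $(t,y)\mapsto(t,\Theta_t(y))$, in the remaining cases with $t<j\Lambda$;

(c) the identity, if $t\ge j\Lambda$.

These answers use only the information available to the simulator. On block $j$, the value and directional derivative of $\Theta$ depend on chain $j$ only through $W^j_l(y-a_j)$ and $W^j_l\xi_y$. In case (a), formula (5.2) also uses $p$ and $p'$, but only on $(-\infty,t]$, where they are known.

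*Length of the stages.* Call a stage *short* if it has fewer than $q$ queries. Chain $j$ is independent of the history before stage $j$. Until the terminal query, it is accessed only by chain queries, at most $2q$ in number. By (4.2), each stage is short with probability at most $1/16$. By Markov's inequality, fewer than $M/2$ stages are short with probability at least $7/8$. In that event the stages contain more than $Mq/2$ queries.

*Lucky queries.* Consider a query of stage $j$ with $t$ in block $k$. Call it *lucky* if one of the following holds:

- $k>j$ and $\|y-a_k\|\le4$;
- $j\le k\le M$, $\phi(s-2T-1)\ge1/50$ and $\|y-\gamma(t)\|\le1/20$, where $s=t-(k-1)\Lambda$.

The query point, and the fact that it belongs to stage $j$, are determined without inspecting $a_{j+1},\dots,a_{M+1}$. Given all other data, the first condition confines $a_k$ to a ball of radius $4$. The second confines $a_{k+1}$ to a ball of radius at most $5/2$. Each therefore has probability at most $2^{-d}$. Since the stages contain at most $Mq$ queries, a lucky query occurs with probability at most $2Mq2^{-d}$.

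*Correctness of the answers.* Suppose that the data are good and that the query is not lucky. We show that its answer is the true one. Case (a) is clear.

In case (b) we have $k=j$, and the query is not terminal. Hence $z=y-a_j$ satisfies $\|z-v_j\|=\|W_T^jz-b\|>1/2$. In the third phase, if $\|z\|\le2$, then
$$\|\nu\|=\|U_j(\sigma(t))(z-v_j)\|>1/(2\sqrt2).$$
If $\|z\|>2$, then $\|\nu\|\ge\|z\|/\sqrt2-1>0.4$.

In case (c) we have $k>j$ and $\|y-a_k\|>4$, so $\Theta$ is the identity near the query point. In the first three phases of block $k$, and also when $k=M+1$, we have $\|p(t)-a_k\|\le1$. Hence $\|\nu\|>3$.

It remains to treat the fourth phase in both cases. There $\nu=y-\gamma(t)$ and $\|y-a_k-v_k\|>1/2$. If $\phi(s-2T-1)<1/50$, then
$$\|\nu\|>\frac12-\frac{17}{50}>\frac1{20}.$$
Otherwise $\|\nu\|>1/20$ because the query is not lucky.

Thus $\|\nu\|>1/20$ near the query point in cases (b) and (c). By (5.3), the simulated value and derivative are the true ones.

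Consequently, for good data and without lucky queries, the simulated and true runs agree throughout the $M$ stages. By Lemma 5.1(iii), a query in these stages with $\|F(x)\|\le1$ would be lucky. The two probability estimates now prove the lemma. □

**Theorem 5.1** *There are absolute constants $c$, $C$ and $K$ with the following property. For $n$ sufficiently large and $C\ln n\le h\le e^{cn}$, there is a probability distribution on $\mathcal F(n,h)$ such that:*

*(i) For every method, with probability at least $3/4$, all of the first $cnh/\ln n$ query points satisfy $\|F(x)\|>1$.*

*(ii) The value $F(0)$ is the same for all draws, and $F'(0)=KI$.*

*(iii) Each $F$ is a $C^\infty$ diffeomorphism with $\|F(x)-Kx\|\le Ch$, $\|F'(x)^{-1}\|\le Ch^2$ and $\|F''(x)\|\le Ch^4$ on $R^n$.*

**Proof** Take $M=\lfloor(h/K^3-1)/\Lambda\rfloor$. Then $K^3\ell\le h$, $M\ge1$ and $M\ge ch/\ln n$. Use the law of the map $F$ in Lemma 5.1, conditioned on good data. This gives (ii) and (iii).

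Since $M\le h\le e^{cn}$, both $MTe^{-d}$ and $2Mq2^{-d}$ are at most $1/32$ when $c$ is small and $n$ is large. By Lemma 5.2, the conditional probability of reaching $\|F(x)\|\le1$ within $\lfloor Mq/2\rfloor$ queries is at most $(5/32)/(31/32)<1/4$. This proves (i). □

By (ii), the lower bound remains valid if the method is given the exact initial Jacobian.

## 6. Lower Bound for Superlinear Convergence

Near the solution, small Gaussian perturbations of the Jacobian on nested balls are enough.

**Theorem 6.1** *There are absolute constants $c$ and $C$ with the following property. Let $n$ be sufficiently large and let $C\ln n\le\ln\ln(1/\epsilon)\le e^{cn}$. Then there is a distribution on $C^\infty$ maps satisfying*
$$\|F(x)-2x\|\le1,\qquad\|F'(x)-2I\|\le1,\qquad\|F''(x)\|\le1\qquad(x\in R^n) \tag{6.1}$$
*such that, for every method, with probability at least $3/4$, all of the first $cn\ln\ln(1/\epsilon)/\ln n$ query points satisfy $\|F(x)\|>\epsilon$. These maps are strongly monotone and belong to $\mathcal F(n,1)$.*

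**Proof** Let $r_1\le1/12$ be a small absolute constant, and put $r_{k+1}=r_k^{2n}$. Let $m$ be the largest integer with $r_{m+1}\ge\epsilon$. Then $m\ge1$, and $m$ has the order $\ln\ln(1/\epsilon)/\ln n$.

Fix a unit vector $b$. Let $A_1,\dots,A_m$ be independent $n\times n$ matrices with independent $N(0,1/n)$ entries. Starting from $J_0=2I$, $z_1=0$ and $F_0(x)=2x$, define
$$J_k=J_{k-1}+r_k^2A_k,\qquad z_{k+1}=z_k+r_k^3J_k^{-1}b,$$
$$F_k(x)=F_{k-1}(x)+\phi\big(2-2\|x-z_k\|/r_k\big)\,r_k^2\big(A_k(x-z_k)-r_kb\big).$$
These are defined almost surely. Put $F=F_m$.

Call the data good if $\|A_k\|\le3$ for all $k$. By the standard Gaussian norm estimate, this fails with probability at most $me^{-n/2}$. For good data, $F_k-F_{k-1}$ and its first two derivatives are bounded by $Cr_k$. If $r_1$ is small enough, we obtain (6.1) and $\|J_k-2I\|\le1$. In particular, $F$ is a strongly monotone diffeomorphism with modulus $1$, and it belongs to $\mathcal F(n,1)$.

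Let $\mathcal B_k$ be the closed ball of radius $r_k$ about $z_k$. It contains the support of $F_k-F_{k-1}$. For good data, $\mathcal B_{k+1}$ lies in the ball of radius $r_k/2$ about $z_k$. On the latter ball, induction gives $F_k(x)=J_k(x-z_{k+1})$. Hence $z_{m+1}$ is the zero of $F$.

Put $q=\lfloor n/4\rfloor$. Consider a simulated run with $m$ stages of $q$ queries each, in which stage $k$ is answered by $F_k$. Condition on the seed and on $A_1,\dots,A_{k-1}$. The answers in stage $k$ depend on $A_k$ only through $A_k(x-z_k)$ and $A_k\xi$.

Orthonormalize the vectors $x-z_k$ and $\xi$ as they arrive, adding vectors if necessary, to obtain $u_1,\dots,u_{2q}$. Given the past, $A_ku_i$ has law $N(0,I/n)$. Put $y_i=J_ku_i$. The orthogonal complement of $b,y_1,\dots,y_{i-1}$ has dimension at least $n/2$, and translating a centered Gaussian vector does not increase the probability of a centered ball. The lower tail bound for the chi-square distribution therefore gives
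$$\operatorname{dist}(y_i,\operatorname{span}\{b,y_1,\dots,y_{i-1}\})\ge r_k^2/4, \tag{6.2}$$
except with probability $e^{-c'n}$, where $c'>0$ is absolute.

Suppose that the data are good and that (6.2) holds for all $i$ and $k$. We compute the volume spanned by $b,y_1,\dots,y_{2q}$ in two orders, with $b$ first and with $b$ last. Since $\|y_i\|\le3$, this yields
$$\operatorname{dist}(b,\operatorname{span}\{y_1,\dots,y_{2q}\})\ge(r_k^2/12)^{2q}\ge r_k^{6q}.$$
Each query point $x$ of stage $k$ therefore satisfies
$$\|x-z_{k+1}\|\ge\tfrac13\|J_k(x-z_k)-r_k^3b\|\ge r_k^{6q+4}>r_{k+1}.$$
Thus $x$ lies outside $\mathcal B_{k+1}$ and all later balls. The simulated answers are then the true ones, and strong monotonicity gives
$$\|F(x)\|\ge\|x-z_{m+1}\|>r_{m+1}\ge\epsilon .$$

The exceptional events have total probability at most $me^{-n/2}+2mqe^{-c'n}$. This is below $1/8$ when $c$ is small and $n$ is large. Conditioning on good data completes the proof. □

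We can now state the main result.

**Theorem 6.2** *There are absolute constants $c,C,n_0>0$ such that, if $n\ge n_0$, $h\ge1$, $0<\epsilon\le1/100$ and $h+\ln\ln(1/\epsilon)\le e^{cn}$, then*
$$c\Big[n+\frac n{\ln n}\Big(h+\ln\ln\frac1\epsilon\Big)\Big]\le N(n,h,\epsilon)\le C\Big[n+\frac n{\ln n}\Big(h+\ln\ln\frac1\epsilon\Big)\Big].$$
*The upper bound is attained by a deterministic method that uses function values only.*

**Proof** The upper bound is Theorem 3.1.

For the lower bound, consider $F(x)=W_Tx-b$, with one identity coordinate added if $n$ is odd. This map belongs to $\mathcal F(n,1)$, and one query is simulated by two chain queries. So (4.2) gives $N\ge cn$.

Theorem 5.1 gives $N\ge cnh/\ln n$ if $h\ge C\ln n$. For smaller $h$, this already follows from $N\ge cn$. In the same way, Theorem 6.1 gives $N\ge cn\ln\ln(1/\epsilon)/\ln n$. The largest of these three bounds is at least one third of their sum. □

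## 7. Variational Inequality and Nonlinear Complementarity Problems

Equation (1.1) is the variational inequality problem on $R^n$. The maps in Theorem 5.1 have bounded residual level sets and Lipschitz continuous Jacobians that are nonsingular everywhere. These are the hypotheses of [11, Theorem 4.2] in the unconstrained case. The next result shows that, even under such global hypotheses, the cost cannot be split into learning one Jacobian and a polynomial remainder independent of $n$.

**Corollary 7.1** *Consider smooth maps with known bounds $\|F'(x)^{-1}\|\le\beta$ and $\|F''(x)\|\le L$ on all of $R^n$, and put $H=\beta^2L\|F(0)\|$. There is no constant $a\ge1$ for which a method finds a point with $\|F(x)\|\le1/(\beta^2L)$, with probability at least $1/2$ for every such map, within*
$$O\big(n(\ln n)^a+H^a\big)$$
*queries. This remains true if $F'(0)$ is given.*

**Proof** Apply Theorem 5.1 with $h=n^{1/(10a)}$. We may take $\beta=Ch^2\ge1$ and $L=Ch^4\ge1$. Then $H\le Ch^9$, so $H^a\le n$ for large $n$. On the other hand, at least $cn^{1+1/(10a)}/\ln n$ queries are needed. □

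The nonlinear complementarity problem NCP($\tilde F$) is equivalent to $\min(x,\tilde F(x))=0$, where the minimum is taken componentwise. Both lower bounds carry over to this problem.

**Corollary 7.2** *Let $F$ be drawn as in Theorem 5.1, or as in Theorem 6.1 with $K=2$, under the hypotheses of the respective theorem. Put $\tilde F(x)=K^{-1}F(x-\lambda\mathbf 1)$, where $\mathbf 1=(1,\dots,1)^T$ and $\lambda$ is large enough and independent of the draw. Then NCP($\tilde F$) has a unique solution, which is strictly complementary. For methods that succeed with probability at least $1/2$:*

*(i) In the first case, reaching $\|\min(x,\tilde F(x))\|\le1/K$ requires at least $cnh/\ln n$ queries.*

*(ii) In the second case, $\tilde F$ is strongly monotone, and reaching $\|\min(x,\tilde F(x))\|\le\epsilon/2$ requires at least $cn\ln\ln(1/\epsilon)/\ln n$ queries.*

**Proof** Choose $\lambda$ larger than the uniform bound on $K^{-1}\|F(x)-Kx\|$. Then $\tilde F(x)<x$ componentwise for every $x$, so $\min(x,\tilde F(x))=\tilde F(x)$. The only solution is thus the zero of $\tilde F$, and all its components are positive. Queries to $\tilde F$ and to $F$ are equivalent, so the two theorems apply. □

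## 8. Discussion

In the range of Theorem 6.2, no Jacobian-free method improves on finite difference Newton path following by more than a factor of order $\ln n$ in the worst case, whether or not it is randomized. The cause is not ill-conditioning. By (5.4), the Jacobians in Theorem 5.1 have bounded condition numbers near the Newton path. If products with $F'(x)^T$ were available, a bounded number of iterations on the normal equations would achieve (3.2), and $O(h)$ products would suffice for the global phase on these problems.

Three limitations should be noted. First, the constants are large, and the results do not predict performance on problems with additional structure. Second, the exact order (1.2) refers to regularity constants measured near the Newton path. In terms of constants valid on all of $R^n$, our construction proves Corollary 7.1 but does not determine the exact exponent of $H$. Third, only the examples for the superlinear phase are shown to be monotone. We do not claim the lower bound $nh/\ln n$ for complementarity problems with $P_0$ functions.
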